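# The borderline of approximability for the Knapsack Problem with Setups under tolerant restrictions on profits or weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 0–1 Knapsack Problem with Setups (KPS) is inapproximable in general, while a few special cases are known to admit a fully polynomial time approximation scheme (FPTAS). We locate the borderline for a broad class of conditions. They restrict, family by family, either the profits relative to the setup cost or the weights relative to the residual capacity, and they tolerate perturbations of inverse polynomial size. The deciding quantity is the width of the decision diagram of one knapsack inequality per family. If the width is polynomially bounded, there is an FPTAS. Otherwise no polynomial time algorithm reaches a polynomial ratio, assuming a non-uniform version of the Exponential Time Hypothesis. For conditions which are preserved when items become lighter or more profitable, we obtain explicit counting criteria. For conditions on the weights, the width also gives unconditional upper and lower bounds on the size of linear relaxations with finite gap.

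**Keywords:** 0–1 Knapsack Problem with Setups, Approximation Scheme, Decision Diagram, Dichotomy

## 1 Introduction

In the 0–1 Knapsack Problem with Setups (KPS) the items of a standard Knapsack Problem (KP) are divided into families. Using a family requires a setup, which costs money and occupies part of the capacity. The setup cost may cancel almost all the profit of the packed items, and this makes KPS much harder to approximate than KP.

The problem goes back to [6]. Exact algorithms were developed in [7], [8], [9] and [15]. In [15], Pferschy and Scatamacchia show that no fixed approximation ratio is attainable unless $\mathcal P=\mathcal{NP}$. They then explore the border of approximability through four special cases:

1. Each family fits into the knapsack with all its items.
2. Each setup cost is smaller than the largest profit in its family.
3. Each setup cost is at most a constant times the smallest profit in its family.
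4. The families have bounded size.

Cases 1, 3 and 4 admit an FPTAS, whereas Case 2 remains inapproximable. We are not aware of a general criterion behind these results.

Two other lines of work are related to ours. In [13], Megiddo studies optimization over fixed structures, among them knapsacks with prescribed weights, and bounds the effort of dynamic programming by the number of distinct partial sums. Merging the partial sums which behave alike gives the decision diagram of a knapsack inequality. It can be built in time polynomial in its size [1].

Each of the four cases restricts only the profit data or only the weight data of a family. Each of them is also *tolerant*: every number of an admitted family may be moved a little, in at least one direction, without violating the condition. We ask which of all such restrictions make KPS approximable, and answer in terms of the width of the decision diagram.

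On the positive side, we give one approximation scheme for all instances, with running time linear in the width (Theorem 1). It covers Cases 1, 3 and 4, also when different families satisfy different conditions.

Our main result is the converse. Under a non-uniform version of the Exponential Time Hypothesis, every tolerant restriction of superpolynomial width is inapproximable (Theorem 3). The hard instances cannot be designed freely here, since they must lie close to a given vector about which we only know that its diagram is wide. We show that near any such vector one can encode all Subset Sum instances whose size is a small multiple of the logarithm of the width. As an example of the resulting criterion, KPS has an FPTAS if each setup cost is at most the *average* profit in its family. Under the same hypothesis it is inapproximable if the average is replaced by the median.

Section 2 fixes the notation and Section 3 presents the approximation scheme. Section 4 contains the encoding of Subset Sum. The classification and its consequences are derived in Section 5, and Section 6 concludes.

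## 2 Notation and problem formulation

There are $N$ nonempty families and a capacity $b$. Family $i$ has $n_i$ items with positive integer profits $p_{ij}$ and weights $w_{ij}$. Its setup cost $f_i$ and setup weight $d_i$ are non-negative integers. Let $n=\sum_i n_i$ and $P=\sum_{i,j}p_{ij}$. As in [15], every item fits on its own, that is $w_{ij}+d_i\le b$. KPS is the problem

$$
\begin{aligned}
z^*=\max\ &\sum_{i,j}p_{ij}x_{ij}-\sum_i f_iy_i\\
\text{s.t. }&\sum_{i,j}w_{ij}x_{ij}+\sum_i d_iy_i\le b,\qquad x_{ij}\le y_i,\qquad x_{ij},y_i\in\{0,1\}.
\end{aligned}
$$

An algorithm has ratio $\rho\ge1$ if it always finds a solution of value at least $z^*/\rho$. The *net profit* of a subset of a family is its profit minus the setup cost. Logarithms are binary.

**Restrictions.** The *profit vector* of family $i$ is $(p_{ij}/f_i)_j$ and its *weight vector* is $(w_{ij}/(b-d_i))_j$. For a vector $a$ of $m$ positive rationals we write $a(S)=\sum_{j\in S}a_j$. We denote by $\langle a\rangle\ge 2m$ the total bit length of its numerators and denominators.

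A *restriction* $\mathcal R$ is any set of such vectors, of arbitrary dimensions. As a *profit restriction* it admits the instances in which every family with $f_i>0$ has its profit vector in $\mathcal R$. As a *weight restriction* it admits those in which every family has its weight vector in $\mathcal R$. In the latter case all entries of the vectors in $\mathcal R$ are at most 1.

**Definition 1.** $\mathcal R$ is *tolerant* if there is a polynomial $q$ such that each $a\in\mathcal R$ lies in a closed axis-parallel cube of side $1/q(\langle a\rangle)$ whose positive rational points all belong to $\mathcal R$.

The vector $a$ may be a corner of the cube. Hence every restriction closed under increasing entries is tolerant, and so is every restriction closed under decreasing entries. Case 1 is the weight restriction $\sum_j a_j\le1$. Cases 2, 3 and 4 are the profit restrictions $\max_j a_j>1$, $\min_j a_j\ge1/k$ and $m\le C$. All four are tolerant.

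**Width.** Number the entries so that $a_1\ge\dots\ge a_m$, and let $\mu(a)=\max\{0,a_1-1\}$. If $\mu(a)=0$, put $\bar a=a$. Otherwise obtain $\bar a$ by rounding every entry up to a multiple of $\mu(a)/m$. Rounding only occurs for profit vectors in which a single item pays for the setup. It discards differences that are small compared with the net profit of this item.

**Definition 2.** Two sets $S,S'\subseteq\{1,\dots,k\}$ are *equivalent at level $k$* if
$$\bar a(S\cup T)\le1\iff\bar a(S'\cup T)\le1\qquad\text{for all }T\subseteq\{k+1,\dots,m\}.$$
The *width* $\omega(a)$ is the largest number of equivalence classes at a level $k\in\{0,\dots,m\}$.

Let $M_\le(a)$ and $M_>(a)$ be the numbers of sets with $a(S)\le1$ and with $a(S)>1$. Then

$$\omega(a)\le1+M_\le(a),\qquad \omega(a)\le2+\frac m{\mu(a)}\ \text{ if }\mu(a)>0,\qquad \omega(a)\le1+M_>(a)\ \text{ if }\mu(a)=0.\tag{1}$$

The first two bounds hold because all sets with $\bar a(S)>1$ are equivalent, and so are sets with equal sums. The third holds because all sets with $a(S\cup\{k+1,\dots,m\})\le1$ are equivalent.

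A quantity is *polynomially bounded on $\mathcal R$* if it is at most a fixed polynomial in $\langle a\rangle$ for all $a\in\mathcal R$.

## 3 Dynamic programming for families of small width

### 3.1 Decision diagrams

The *diagram* of $a$ has a node for each equivalence class at each level. The class of $S$ at level $k<m$ has two outgoing arcs, leading to the classes of $S$ and of $S\cup\{k+1\}$ at level $k+1$. The paths from the root to level $m$ correspond bijectively to the subsets of the items.

We recall the construction from [1]. Scale $\bar a(S)\le1$ to an integer inequality $u(S)\le r_0$. Let $I(k,r)$ be the interval of all integers $r'$ such that the same sets $T\subseteq\{k+1,\dots,m\}$ satisfy $u(T)\le r'$ and $u(T)\le r$. Then $I(m,r)$ is $(-\infty,-1]$ or $[0,\infty)$, and
$$I(k,r)=I(k+1,r)\cap\bigl(I(k+1,r-u_{k+1})+u_{k+1}\bigr).$$
We evaluate this recursion depth first from $(0,r_0)$. The intervals of each level are stored in a search tree, and a call returns at once if $r$ lies in a stored interval. Each node is expanded once. Since $\omega(a)\le2^m$, this takes $O(m^2\omega(a))$ operations.

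### 3.2 The approximation scheme

The *width of a family* is the smaller of the widths of its two vectors, or 1 if $f_i=0$. Before scaling the profits we remove the cancellation between profits and setup costs. For this we use node potentials, as is customary for shortest paths [12].

**Theorem 1.** *Let $0<\varepsilon<1$. If all families have width at most $\omega$, a solution of value at least $(1-\varepsilon)z^*$ can be computed with $O(\omega n^2\varepsilon^{-1}\log(2P))$ arithmetic operations on numbers of polynomial length.*

*Proof.* Assume $z^*>0$ and fix an optimal solution in which every active family has positive net profit. Each of these net profits is at most $z^*$.

For each family we construct both diagrams, alternating the expansion steps, and keep the one completed first. It has $O(n_i\omega)$ nodes. An arc which packs an item carries its weight and has its profit as length. The other arcs have weight and length zero.

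- In a diagram of the weight vector, retain the paths ending in the class $\bar a(S)\le1$. Let $\pi(v)$ be the length of a *longest* path from $v$ to this end node.
- In a diagram of the profit vector, retain the paths ending in the class $\bar a(S)>1$, and discard the family if there are none. Let $\pi(v)$ be the length of a *shortest* path from $v$ to this end node.
- If $f_i=0$, use one node per level, retain all paths and let $\pi=0$.

In each case the set used by the optimal solution is retained. Give an arc $(v,v')$ of length $p$ the *reduced profit* $p+\pi(v')-\pi(v)$. Put in front of the root an entry arc with weight $d_i$ and reduced profit $g_i=\pi(\text{root})-f_i$. The reduced profits along a path add up to the net profit of its set.

Consider the partial sums along the path of an active family in the optimal solution. In a weight diagram, $g_i$ is the net profit of a set which fits, so $g_i\le z^*$. All further terms are non-positive, so the partial sums lie in $[0,z^*]$.

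In a profit diagram, each retained set has $a(S)>1-\mu(a)$, so $g_i\ge-\mu(a)f_i$. Moreover $\mu(a)f_i\le z^*$, because the most profitable item fits on its own. All further terms are non-negative, so the partial sums lie in $[-z^*,z^*]$. The same holds if $f_i=0$.

Join the families in series and add for each of them a bypass arc of weight and profit zero. The resulting graph has $O(n\omega)$ arcs and each path has at most $2n$ arcs. Along the optimal path all partial sums lie in $[-z^*,2z^*]$.

For each $Z\in\{1,2,4,\dots\}$ with $Z\le P$, put $\theta=\varepsilon Z/(2n)$ and replace every reduced profit $r$ by $\lfloor r/\theta\rfloor$. By dynamic programming compute the least weight with which each node is reached with each scaled profit. Only scaled profits of absolute value at most $8n/\varepsilon+2n$ are considered. This takes $O(\omega n^2/\varepsilon)$ operations. Select a complete path of weight at most $b$ with largest scaled profit.

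If $Z\le z^*<2Z$, the optimal path stays within the range. The selected path then has true profit at least $z^*-2n\theta\ge(1-\varepsilon)z^*$. We return the best solution over all $Z$. □

By (1), Cases 1, 3 and 4 have width at most $1$, $(n+1)^k+1$ and $2^C+1$, respectively. The potentials already matter in Case 1. The dynamic program of [15] starts its profit range at $-\max_i f_i$, and after scaling this value need not be polynomially bounded.

## 4 Encoding Subset Sum near a vector of large width

An instance of the Subset Sum Problem (SSP) *of size $\ell$* consists of integers $s_0,\dots,s_\ell\in[0,2^\ell)$. Its solutions are the vectors $\xi\in\{0,1\}^\ell$ with $\sum_{t=1}^\ell s_t\xi_t=s_0$.

Throughout this section we fix a vector $a$ with $m$ entries, signs $\sigma\in\{-1,1\}^m$, and a number $\delta\le8$ which is an integer power of two. We write $\mu=\mu(a)$ and
$$Q=\{a'\in\mathbb Q_{>0}^m:\ 0\le\sigma_j(a'_j-a_j)\le\delta\text{ for all }j\},\qquad\Lambda=\langle a\rangle+8/\delta .$$
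The symbols $C_1,C_2,C_3,c_2$ denote positive absolute constants, which we do not try to optimize.

We first find many subsets whose sums narrowly miss 1. Then we give them short binary names which depend affinely on the subset. Finally we move $a$ inside $Q$ so that hitting the threshold amounts to solving SSP on these names.

### 4.1 Many subsets close to the threshold

**Definition 3.** A *$K$-cluster* consists of disjoint index sets $F$ and $V$, an index $j_0\in F$, and $K$ distinct subsets of $V$, with the following properties. Here the *gap* of $S\subseteq V$ is $\gamma(S)=\sigma_{j_0}\bigl(1-a(F)-a(S)\bigr)$.

- Each of the $K$ subsets has $0<\gamma(S)\le\delta/8$.
- If $\sigma_{j_0}=-1$, then $a_{j_0}\ge\delta$.
- The minimum $\Delta_0$ of the $K$ gaps and of the entries $a_j$ with $j\in V$, $\sigma_j=-1$ satisfies $\Delta_0\ge K\mu$.

Thus entry $j_0$ can move in the direction which closes the gaps. Note that $\Delta_0\ge2^{-\langle a\rangle}$.

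**Lemma 1.** *If $\delta\le1/(2m)$ and $\omega=\omega(a)\ge\Lambda^{C_3}$, there is a $\lceil\sqrt\omega\rceil$-cluster.*

*Proof.* By (1) we have $\mu\le m/(\omega-2)\le\delta/16$, provided $C_3$ is large. Take a level $k$ with $\omega$ classes. Choose representatives $S_1,\dots,S_\omega$ with sums $x_t=\bar a(S_t)$ in strictly increasing order. Since consecutive representatives are not equivalent, there are sets $T_t\subseteq\{k+1,\dots,m\}$ with
$$x_t\le1-\bar a(T_t)<x_{t+1}\qquad(1\le t<\omega).\tag{2}$$

For $2\le t<\omega$ we have $x_t\in(0,1]$ and $\bar a(S_t\cup T_{t-1})>1$. The entries are sorted, so the first index $j$ of $S_t$ satisfies $\bar a_j>1/m$. Hence $a_j\ge1/(2m)\ge\delta$.

Classify these $\omega-2$ sets by their first index and by the interval $(i\delta/16,(i+1)\delta/16]$ containing $x_t$. Some class contains $4M$ sets, where $M=\lfloor(\omega-2)\delta/(64m)\rfloor$. Let $j_0$ be their common first index and let $S_{t^*}$ be the $2M$-th of them. By (2), the lowest $M$ of their sums lie strictly below $y=1-\bar a(T_{t^*})$ and the highest $M$ lie strictly above it. All are within $\delta/16$ of $y$.

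Put $F=T_{t^*}\cup\{j_0\}$ and $V=\{1,\dots,k\}\setminus\{j_0\}$. Take the lowest $M$ sets if $\sigma_{j_0}=1$ and the highest $M$ otherwise, and remove $j_0$ from them. If $\mu=0$, they form an $M$-cluster.

If $\mu>0$, distinct sums differ by at least $\mu/m$. The chosen sums therefore have distance at least $M\mu/m$ from $y$. Passing from $\bar a$ to $a$ changes any sum by at most $\mu$, so the gaps lie in $[(M/m-1)\mu,\ \delta/8]$. Moreover, (2) gives
$$(\omega-3)\mu/m\le x_{\omega-1}-x_2<\bar a(T_1)\le m\bar a_k .$$
Hence $a_j\ge((\omega-3)/m^2-1)\mu$ for all $j\in V$.

For large $C_3$, both $M/m-1$ and $(\omega-3)/m^2-1$ exceed $\lceil\sqrt\omega\rceil$. It remains to keep $\lceil\sqrt\omega\rceil$ of the sets. □

### 4.2 Short affine names

A large set family may be spread thinly over many elements. Applying the Sauer–Shelah lemma directly would then lose a factor $\log m$ in the size of the SSP instance. This is too much to separate polynomial from superpolynomial width. The next lemma avoids the loss. It uses conditioning on random coordinates, as in correlation rounding [17], and color coding [3].

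We write $H$ for entropy and $I$ for mutual information. For a random set $X\subseteq V$, let $X_j$ be the indicator of $j\in X$ and let $X_B=X\cap B$.

**Lemma 2.** *Let $X$ be uniformly distributed on a family $\mathcal F$ of subsets of $V$ with $\lambda=\log|\mathcal F|\ge64$. Suppose that $I(X_B;X_{V\setminus B})\le\lambda/2$ for all $B\subseteq V$. Then there are a subfamily $\mathcal G$ with $|\mathcal G|\ge2^{\lambda/16}$, a set $J\subseteq V$, and disjoint sets $D,G_1,\dots,G_k\subseteq V$ such that:*

*(a) for each $S\in\mathcal G$, the symmetric difference $S\triangle J$ consists of a subset of $D$ and exactly one element of each $G_i$;*

*(b) $|D|+\sum_i\lceil\log|G_i|\rceil\le C_1\log|\mathcal G|$.*

*Proof.* Let $B$ be a uniformly random subset of $V$. By the chain rule,
$$\lambda\ge H(X_B)\ge\sum_{j\in B}H(X_j\mid X_{B\setminus\{j\}}).$$
The event $j\in B$ has probability $1/2$ and is independent of $B\setminus\{j\}$. So the last sum has the same expectation as the corresponding sum over $j\notin B$. This gives $\mathbb E_B\sum_{j\in V}H(X_j\mid X_B)\le\lambda$.

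On the other hand,
$$H(X\mid X_B)+H(X\mid X_{V\setminus B})=\lambda-I(X_B;X_{V\setminus B})\ge\lambda/2,$$
so $\mathbb E_B H(X\mid X_B)\ge\lambda/4$ by symmetry. We can therefore fix $B$ and a value of $X_B$ such that the conditioned random set $Y$ satisfies $H(Y)-\frac18\sum_jH(Y_j)\ge\lambda/8$. This $Y$ is uniform on a subfamily with $2^h$ members, where
$$h\ge\lambda/8,\qquad\sum_jH(Y_j)\le8h .$$

Let $J=\{j:\Pr[j\in Y]>1/2\}$ and $q_j=\Pr[j\in Y\triangle J]\le1/2$. We ignore the elements with $q_j=0$. Then
$$\sum_jq_j\le\sum_jq_j\log(1/q_j)\le8h.$$
The set $D=\{j:q_j\ge2^{-1024}\}$ has at most $2^{1027}h$ elements. Call the other elements *rare*. By Markov's inequality, at least half of the $2^h$ sets satisfy
$$\sum_{j\in S\triangle J}\log(1/q_j)\le16h.\tag{3}$$
For these sets $S\triangle J$ has at most $h/64$ rare elements. Keep those with the most frequent number $k$ of rare elements. If $k=0$, they form $\mathcal G$.

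Otherwise color the rare elements independently and uniformly with $k$ colors. Any $k$ elements receive distinct colors with probability $k!/k^k\ge e^{-k}$. Fix a coloring under which the rare elements of $S\triangle J$ have distinct colors for at least a fraction $e^{-k}$ of the sets, and keep these sets.

Rank the elements of each color $i$ by non-increasing $q_j$, and let $Q_i$ be the sum of their $q_j$. The rank of $j$ is at most $Q_i/q_j$. Its bit length is thus at most $\log(1/q_j)+Q_i+1$. By (3), the $k$ bit lengths occurring in a kept set add up to at most $16h+8h+k\le25h$.

There are at most $\binom{\lfloor25h\rfloor}{k}\le(25eh/k)^k$ such vectors of bit lengths. Let $\mathcal G$ consist of the sets with the most frequent vector $(\beta_1,\dots,\beta_k)$. Let $G_i$ consist of the elements of color $i$ whose rank has bit length $\beta_i$. Then (a) holds and $\sum_i\lceil\log|G_i|\rceil\le25h$.

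Since $k\le h/64$, the last two selections lose a factor of at most
$$(25e^2h/k)^k\le(1600e^2)^{h/64}\le2^{h/4}.$$
Using $h\ge8$, we obtain in all cases $|\mathcal G|\ge2^{3h/4}/(2(h/64+1))\ge2^{h/2}$. This gives the size bound and (b). □

### 4.3 The reduction

**Theorem 2.** *Suppose there is a $K$-cluster with $K\ge\Lambda^{C_2}$. Let $\ell=\lfloor c_2\log K\rfloor$ and $\chi\in\{0,1\}$. Then there are a set $V'\subseteq V$, a positive rational $\eta\ge\sqrt K\mu$, and an affine map $\varphi$ on indicator vectors with the following property. A circuit of size polynomial in $\Lambda$ turns every SSP instance of size $\ell$ into a vector $a'\in Q$ and a number $\tau$ such that:*

*(i) $a'_j=a_j$ for all $j\notin V'\cup\{j_0\}$;*

*(ii) $\tau$ and all $a'_j$ with $j\in V'$ are positive multiples of $\eta$, and these $a'_j$ are at most $\tau$;*

*(iii) $a'(F)+\tau=1+\chi\eta$;*

*(iv) $\varphi$ maps $\{S\subseteq V':a'(S)=\tau\}$ onto the set of solutions of the SSP instance.*

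*Proof.* The first three steps do not depend on the SSP instance.

*Step 1: a family to which Lemma 2 applies.* Put $u_j=\lfloor8ma_j/\delta\rfloor$ for $j\in V$. Then $0\le a(S)-\delta u(S)/(8m)\le\delta/8$ for all $S\subseteq V$. On the $K$ sets of the cluster, $u(S)$ takes at most $2m+1$ values. Let $r$ be the most frequent one, so that $r\le8m/\delta+m$. Define
$$\mathcal F=\{S\subseteq V:\ u(S)=r,\ \gamma(S)\ge\Delta_0\}.$$
Then $|\mathcal F|\ge K/(2m+1)\ge\sqrt K$. All members have $\gamma(S)\le\delta/4$, since sets with equal $u(S)$ differ in $a(S)$ by at most $\delta/8$.

Let $X$ be uniform on $\mathcal F$ and let $B\subseteq V$. The completions of $S_1\subseteq B$ to a member of $\mathcal F$ are the sets $S_2\subseteq V\setminus B$ with $u(S_2)=r-u(S_1)$ for which $\sigma_{j_0}a(S_2)$ is at most a number depending on $S_1$. For a fixed value of $u(S_1)$, these families of completions are nested.

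Let $\kappa$ be the integer part of the logarithm of the number of completions of $X_B$, and let $W=(u(X_B),\kappa)$. Given $W$, the set $X_{V\setminus B}$ has fewer than $2^{\kappa+1}$ possible values, by nestedness. Given $X_B$, it is uniform on at least $2^\kappa$ values. Therefore
$$
\begin{aligned}
I(X_B;X_{V\setminus B})&\le H(W)+H(X_{V\setminus B}\mid W)-H(X_{V\setminus B}\mid X_B)\\
&\le\log\bigl((r+1)(m+1)\bigr)+1\le4\log\Lambda .
\end{aligned}
$$
For large $C_2$, Lemma 2 applies. It yields $\mathcal G,J,D,G_1,\dots,G_k$ with $|\mathcal G|\ge K^{1/32}$.

*Step 2: making many sums equal.* The gaps lie in at most $\langle a\rangle+2$ intervals $[\Delta,2\Delta)$ with $\Delta=2^i\Delta_0$, $i\ge0$. Keep the members of $\mathcal G$ in the most frequent interval. Put $g=\Delta/(32m)$ and $g_0=\Delta_0/(32m)$, so that $g$ is a multiple of $g_0$.

Call $j\in V$ *small* if $\sigma_j=-1$ and $a_j<4g$, and set $a^\circ_j=g_0$ for such $j$. For the other $j\in V$, let $a^\circ_j$ be the multiple of $g$ with $\sigma_j(a^\circ_j-a_j)\in[g,2g)$. Small entries are at least $\Delta_0$. Hence each $a^\circ_j$ is a positive multiple of $g_0$ with
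$$g_0\le\sigma_j(a^\circ_j-a_j)\le4g.\tag{4}$$

For a kept set $S$, the indices which are not small contribute to $a^\circ(S)$ a multiple of $g$ within $4mg$ of $a(S)$. This leaves at most $40m+1$ possibilities. The small indices contribute one of $m+1$ values. Keep the sets with the most frequent value $\tau^\circ$ of $a^\circ(S)$, and discard those with fewer than two elements. For large $C_2$, the remaining family $\mathcal G'$ satisfies
$$|\mathcal G'|\ge\frac{|\mathcal G|}{(\langle a\rangle+2)(40m+1)(m+1)}-(m+1)\ge|\mathcal G|^{1/2}.$$
Let $V'$ be the union of its members. Then $a^\circ_j\le\tau^\circ-g_0$ for all $j\in V'$.

*Step 3: finding $\ell$ free bits.* For $S\subseteq V$, let $\hat x_j$ be the indicator of $j\in S\triangle J$. It is an affine function of the indicator vector $x$ of $S$. Label the elements of each $G_i$ with distinct binary strings of length $\lceil\log|G_i|\rceil$.

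The *name* of $S$ has the coordinate $\hat x_j$ for each $j\in D$. It also has a coordinate for each $G_i$ and each position of its labels, namely the sum of $\hat x_j$ over those $j\in G_i$ whose label has a 1 in that position. The coordinates belonging to $G_i$ are binary whenever $\nu_i(S):=\sum_{j\in G_i}\hat x_j$ equals 1.

By Lemma 2, the members of $\mathcal G'$ have distinct names in $\{0,1\}^v$, where
$$\tfrac1{64}\log K\le\log|\mathcal G'|\le v\le2C_1\log|\mathcal G'|.$$
The Sauer–Shelah lemma [18, 19] states that a subset of $\{0,1\}^v$ with more than $\sum_{i<\ell}\binom vi$ members shows all $2^\ell$ patterns on some $\ell$ coordinates. This sum is at most $(ev/\ell)^\ell$, which is less than $2^{v/(2C_1)}\le|\mathcal G'|$ if $\ell/v$ is below a suitable constant.

So for small $c_2$ there are $\ell$ coordinates $\varphi=(\varphi_1,\dots,\varphi_\ell)$ with $\varphi(\mathcal G')=\{0,1\}^\ell$. We may assume that the groups used by these coordinates are $G_1,\dots,G_{k'}$, where $k'\le\ell$.

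*Step 4: inserting the instance.* Given $s_0,\dots,s_\ell$, consider the integer valued affine functions
$$E_0=\sum_{t=1}^\ell s_t\varphi_t-s_0,\qquad E_1=\sum_{i=1}^{k'}(\nu_i-1),\qquad E_2=\sum_{i=1}^{k'}2^{i-1}(\nu_i-1).$$
If $E_1=E_2=0$, then $2^{k'}-1$ is written as a sum of $k'$ powers of two. These must be distinct, since otherwise merging equal powers would give a binary expansion with fewer than $k'$ ones. Thus $E_1=E_2=0$ holds exactly when $\nu_1=\dots=\nu_{k'}=1$.

Let $A=m4^\ell$. The three functions have absolute value at most $A/2$ on all subsets of $V$. Hence $E=E_0+AE_1+A^2E_2$ vanishes only if all three vanish, and $|E|\le A^3$. Write $E(S)=\sum_{j\in S}e_j-e_0$ with integers $|e_0|\le A^3$ and $|e_j|\le2A^3$. Put
$$\eta=\frac{g_0}{4A^3},\qquad\tau=\tau^\circ+\eta e_0,\qquad a'_j=a^\circ_j+\eta e_j\quad(j\in V').$$
Define the remaining entries of $a'$ by (i) and (iii).

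We have $|a'_j-a^\circ_j|\le g_0/2$ and $|\tau-\tau^\circ|\le g_0/4$, which gives (ii). By (4), $0\le\sigma_j(a'_j-a_j)\le5g\le\delta$ for $j\in V'$. For any $S\in\mathcal G'$,
$$\sigma_{j_0}(a'_{j_0}-a_{j_0})=\gamma(S)+\sigma_{j_0}\bigl(a(S)-\tau+\chi\eta\bigr).$$
The first term lies in $[\Delta,\delta/4]$. The second has absolute value at most $4mg+g_0\le\Delta/4$. So entry $j_0$ moves in its permitted direction by at most $\delta/2$, and it stays positive by Definition 3. Hence $a'\in Q$.

For $S\subseteq V'$ we have
$$a'(S)-\tau=\bigl(a^\circ(S)-\tau^\circ\bigr)+\eta E(S).$$
The first term is a multiple of $g_0$ and the second has absolute value at most $g_0/4$. If $a'(S)=\tau$, both vanish, so $\varphi(S)$ is binary and solves the instance. Conversely, every solution equals $\varphi(S)$ for some $S\in\mathcal G'$, and both terms vanish for this $S$. This proves (iv).

Finally, $\eta=\Delta_0/(128m^4\,64^\ell)$. For $c_2\le1/24$ and large $C_2$, this is at least $\Delta_0/\sqrt K\ge\sqrt K\mu$. Since $\ell\le m$, the pair $(a',\tau)$ is an affine function of $(s_0,\dots,s_\ell)$ with coefficients of length polynomial in $\Lambda$. This gives the circuit. □

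## 5 Approximation results

### 5.1 Negative approximation result and the borderline

A restriction is an arbitrary set. Its wide vectors may be hard to find and may occur only in a sparse set of dimensions. We therefore use the Exponential Time Hypothesis in the following form.

**Non-uniform ETH.** *There is a constant $c>0$ such that, for all sufficiently large $v$, every Boolean circuit deciding 3-SAT on $v$ variables has size at least $2^{cv}$.*

For every $\zeta>0$, the sparsification lemma [11] replaces a formula by a disjunction of at most $2^{\zeta v}$ formulas with $O(v)$ clauses, in time $2^{\zeta v}v^{O(1)}$. The textbook reduction turns each of these into an SSP instance of size $O(v)$, which can be padded with zeros. Choosing $\zeta$ small, we see that the hypothesis gives a constant $c'>0$ such that
$$\text{SSP of size $\ell$ requires circuits of size $2^{c'\ell}$ for all large $\ell$.}\tag{5}$$

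**Lemma 3.** *In the situation of Theorem 2, SSP of size $\ell$ reduces, by a circuit of size polynomial in $\Lambda$, to approximating KPS with ratio less than $\sqrt K$ on a single family with profit vector in $Q$. If all vectors in $Q$ have entries at most 1, the same holds for a single family with weight vector in $Q$.*

*Proof.* We use rational data, which are then scaled to integers. The setup weight is zero. Call the items outside $F\cup V'$ *idle*.

*Profit vector.* Take $\chi=1$, profits $a'$, setup cost 1 and capacity $b=\tau+\eta/2$. An item $j\in V'$ has weight $a'_j$, an item of $F$ has weight $\eta/(2|F|)$, and an idle item has weight $b$. By (ii), every item fits on its own.

An idle item can only be packed alone, with net profit at most $\mu$ by (i). A set $S\subseteq V'$ fits exactly when $a'(S)\le\tau$, and then all of $F$ can be added. By (iii), the net profit of $F\cup S$ is $a'(S)-\tau+\eta$. This equals $\eta$ if $a'(S)=\tau$ and is at most 0 otherwise.

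*Weight vector.* Take $\chi=0$, weights $a'$, capacity 1 and setup cost $2|F|+\tau-\eta$. An item $j\in V'$ has profit $a'_j$, an item of $F$ has profit 2, and an idle item has profit $\eta/(mK)$.

The idle items contribute at most $\eta/K$ in total. Apart from them, a feasible set which misses an item of $F$ has profit at most $2|F|-1$, which is below the setup cost. A set $F\cup S$ with $S\subseteq V'$ fits exactly when $a'(S)\le\tau$, and its net profit is again $a'(S)-\tau+\eta$.

In both cases (iv) gives $z^*\ge\eta$ if the SSP instance is solvable, and $z^*\le\eta/\sqrt K$ otherwise. A ratio below $\sqrt K$ distinguishes these alternatives. □

**Theorem 3.** *Let $\mathcal R$ be a tolerant profit restriction or a tolerant weight restriction.*

*(a) If the width is polynomially bounded on $\mathcal R$, then KPS restricted by $\mathcal R$ has an FPTAS.*

*(b) Otherwise, assuming the non-uniform ETH, it has no polynomial time algorithm with a ratio polynomial in the input length.*

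*Proof.* Part (a) follows from Theorem 1.

For (b), suppose that such an algorithm exists. For every constant $t$ there is a vector $a\in\mathcal R$ with $\omega(a)\ge\langle a\rangle^t$. By tolerance, $a$ is the corner of a cube $Q\subseteq\mathcal R$ as in Section 4, with $\delta\le1/(2m)$ and $\Lambda\le\langle a\rangle^{O(1)}$. Here and below the implied constants do not depend on $t$.

For large $t$, Lemma 1 gives a $K$-cluster with $K\ge\langle a\rangle^{t/2}\ge\Lambda^{C_2}$. The instances of Lemma 3 have length $\langle a\rangle^{O(1)}$, so on them the ratio of the algorithm is below $\sqrt K$. We obtain circuits for SSP of size $\ell=\lfloor c_2\log K\rfloor$ with $\langle a\rangle^{O(1)}=2^{O(\ell/t)}$ gates. Since $\ell$ tends to infinity with $t$, this contradicts (5). □

The same borderline governs the exact solution of the problem without setups.

**Corollary 1.** *Assume the non-uniform ETH and let $\mathcal R$ be a tolerant weight restriction. The standard KP with $(w_j/b)_j\in\mathcal R$ is solvable exactly in polynomial time if and only if the width is polynomially bounded on $\mathcal R$.*

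*Proof.* A longest path among the feasible paths of the diagram solves KP. Conversely, an exact algorithm for KP solves KPS with one family, and the proof of Theorem 3(b) uses only such instances. □

### 5.2 Monotone restrictions

A natural condition usually survives when items become lighter or more profitable. In this situation it suffices to count subsets. We put $1/0=\infty$.

**Theorem 4.** *Let $\mathcal R$ and $M(a)$ be one of the following:*

- *a weight restriction closed under decreasing entries, with $M(a)=M_>(a)$;*
- *a profit restriction closed under increasing entries, with $M(a)=\min\{M_\le(a),1/\mu(a)\}$.*

*If $M$ is polynomially bounded on $\mathcal R$, then KPS restricted by $\mathcal R$ has an FPTAS. Otherwise, assuming the non-uniform ETH, it has no polynomial time algorithm with a polynomial ratio.*

*Proof.* The first claim follows from (1) and Theorem 1. For the second, let $M=M(a)$ be large. We exhibit a $K$-cluster with $K\ge M/m^{O(1)}$ in a cube $Q\subseteq\mathcal R$ with $\Lambda=\langle a\rangle^{O(1)}$. The proof of Theorem 3(b) then applies.

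For weights, let $\delta$ be the largest power of two not exceeding $1/m$. Divide $(1,m]$ into at most $16m^2$ intervals $(s,s+\delta/8]$. At least $M/(16m^3)$ sets have their sums in the same interval and have the same first index $j_0$. Under the vector $a/s\in\mathcal R$ their sums lie in $(1,1+\delta/8]$, and entry $j_0$ exceeds $1/m$. After removing $j_0$, they form a cluster for $a/s$ with $F=\{j_0\}$ and all signs $-1$.

For profits, at least $K=\lfloor(M-m-1)/m^2\rfloor$ sets with $a(S)\le1$ have the same first index $j_1$ and the same second index $j_0$. Remove both indices and take $F=\{j_0\}$, all signs $+1$ and $\delta=8$. The resulting gaps are $1-a(S)+a_{j_1}$. They lie in $[1/m,1]$, because $a_{j_1}\ge a(S)/m$. Since $K\mu\le1/m$, this is a $K$-cluster. □

We give some applications. The negative statements assume the non-uniform ETH.

**Around Case 1.** There is an FPTAS if, for a constant $k$, each family fits after removing its $k$ lightest items. Indeed, an overweight set then misses fewer than $k$ items. In contrast, it does not suffice that each family fits after removing its heaviest item. The vector $(1,1/r,\dots,1/r)$ with $r+1$ entries has $2^r-1$ overweight sets.

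**Between Cases 2 and 3.** Suppose that each setup cost is at most the average profit in its family, that is $\sum_j a_j\ge m$. If $\mu(a)<1/(2m)$, every entry is at least $1-(m-1)\mu(a)>1/2$, so $M_\le(a)\le m+1$. Thus $M(a)\le2m$ in all cases and there is an FPTAS.

Now take $r$ entries $1/r$ and add $O(r)$ entries equal to 1. Such a vector has $M(a)\ge2^r$. Hence KPS is inapproximable if the setup cost is bounded by the median profit, or by $1+\beta$ times the average profit for a fixed $\beta>0$. Adding the single entry $1+2^{-r}$ instead gives Case 2, whose hardness for fixed ratios is proved in [15] from $\mathcal P\ne\mathcal{NP}$ alone.

**Beyond Case 3.** There is an FPTAS if each setup cost is at most the sum of the $k$ smallest profits in its family, for a constant $k$. In this case any $k+1$ items have positive net profit. On the other hand, the constant of Case 3 cannot be replaced by any unbounded integer function $k(n_i)\le n_i$. The vector with $m$ entries $1/k(m)$ has $M(a)=\sum_{i\le k(m)}\binom mi$, which is not polynomially bounded.

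### 5.3 The role of the assumptions

Without monotonicity, counting subsets does not suffice. Consider the weight vectors whose entries all lie in $(1/(k+1),1/k]$ for some $k\le m$. This restriction is tolerant. Both $M_\le$ and $M_>$ can be exponential, but the width is at most $m+1$, since feasibility depends only on cardinality.

Without tolerance, large width need not cause hardness. The following example resembles one discussed in [1]. Let $r$ be even and $R=r+1$. Take items of weight $R^{r+i}+R^j$ for $0\le i,j<r$, and residual capacity $\sum_{t<2r}R^t$. A subset is a bipartite graph, and the digits of its weight in base $R$ are the vertex degrees.

Matchings of the $r/2$ heaviest rows to different sets of columns have different weights, and each can be completed to fill the capacity exactly. So the width is at least $\binom r{r/2}$.

However, any weight bound compares the degrees lexicographically. Optimizing over one family therefore reduces to $2r+1$ transportation problems. By binary search on the weight we can find, for each power of $1+\varepsilon$, a lightest set with at least that net profit. An FPTAS for the Multiple Choice Knapsack Problem [5, ch. 11], applied to these sets, gives an FPTAS for KPS with such families.

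### 5.4 Linear relaxations

The natural linear relaxation of KPS has an unbounded gap [15]; further formulations are compared in [9]. The width also controls how large a relaxation with finite gap must be.

Fix the weights, the setup weights and the capacity. A *relaxation* is a linear system, possibly with auxiliary variables, whose projection to $(x,y)$ contains all feasible solutions. Its *gap* is at most $\rho$ if its optimal value is at most $\rho z^*$ for all profits and setup costs. The next result needs no complexity assumption.

**Theorem 5.** *(a) If all weight vectors have width at most $\omega$, there is a relaxation with $O(n\omega)$ inequalities and gap at most 2.*

*(b) For each tolerant weight restriction $\mathcal R$ there are $C,c>0$ with the following property. If $a\in\mathcal R$ has $m$ entries and width $\omega\ge\langle a\rangle^C$, then there is $a'\in\mathcal R$ with $m$ entries and length $\langle a\rangle^{O(1)}$ such that every relaxation with finite gap for a single family with weight vector $a'$ has at least $\omega^{c/\log\log\omega}-m$ inequalities.*

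*Proof.* (a) Send a flow of value $y_i\in[0,1]$ along the feasible paths of the weight diagram of family $i$. Let $x_{ij}$ be the flow on the arcs which pack item $j$. The projection is a product of integral polytopes, one per family. Now add the capacity constraint. Every vertex lies on an edge of the product, so it is fractional in at most one family. The other families form a feasible solution, and the fractional family contributes a convex combination of feasible solutions. Each part has value at most $z^*$.

(b) Take $a'$ from Lemma 1 and Theorem 2 with $\chi=0$, so that $\ell=\Omega(\log\omega)$. Let $\Pi$ be the convex hull of the binary points with $a'x\le1$.

A point $x\ge0$ outside $\Pi$ violates a valid inequality $px\le f$ with positive integer $p$ and integer $f\ge0$, because $\Pi$ is closed downwards. For these profits and this setup cost we have $z^*=0$. So a relaxation with finite gap excludes $(x,1)$. Adding $y=1$ and $x\ge0$ to it therefore gives an exact formulation of $\Pi$.

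Consider the face of $\Pi$ on which $a'x=1$, the items of $F$ are packed, and the items outside $F\cup V'$ are not. By (iv), $\varphi$ maps this face onto the convex hull of the solutions of the chosen SSP instance.

By [10], there are graphs of bounded degree with $v$ vertices whose independent set polytopes require $2^{\Omega(v/\log v)}$ inequalities in every extended formulation. As in [16], introduce a binary slack variable for each edge and combine the edge equations as digits in base 4. This gives an SSP instance of size $O(v)$ whose solutions project onto the independent sets. Choosing $v=\Theta(\ell)$ proves the claim. □

The factor $\log\log\omega$ comes only from the bound of [10]. A bound of $2^{\Omega(\ell)}$ for SSP polytopes of size $\ell$ would remove it. Bounds of this order for knapsack polytopes are given in the recent preprint [4], on which we do not rely.

## 6 Conclusions

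We have classified the tolerant restrictions on the profits or on the weights of KPS. Under the non-uniform ETH, each of them either admits an FPTAS or admits no polynomial ratio, and the width of a decision diagram tells which. The known special cases are instances of this criterion, and one dynamic program serves all the approximable restrictions.

Restrictions which couple profits with weights, or different families with each other, are not covered by the classification. Theorem 1 still applies to them, but its condition need not be necessary. Our lower bound is also only a very small power of the width, and it would be interesting to determine the best exponent.
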